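# Using regular facets as the handles of clique trees to obtain facets for the asymmetric traveling salesman polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clique trees with two or more handles are known to define facets of the asymmetric traveling salesman polytope. We show that this remains true, with explicit weights, when the handles receive sources and destinations and the subtour term of each handle is replaced by an arbitrary regular facet. The extra nodes of that facet are placed in a tooth, a different one for each handle. Two conditions are assumed: at a handle meeting $t$ teeth, the numbers of sources and destinations differ by at most $t-3$; and a tooth of weight zero meets only one handle. When no subtour term is replaced, the first condition is also necessary.

## 1 Introduction

Let $P(V)$ be the convex hull of the tours of the complete digraph on $V$. For $T\subseteq V$, let $x(T)$ be the sum of the variables of the arcs inside $T$. A facet is *regular* if it is not defined by an inequality supported on two opposite arcs. This excludes only the nonnegativity and two-node subtour constraints. A node is *isolated* in an inequality if all its arcs have coefficient zero.

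Consider sets $H_1,\dots,H_r$, called *handles*, and $T_1,\dots,T_s$, called *teeth*, such that:

(i) The handles are pairwise disjoint, and so are the teeth.

(ii) Each tooth has a node in no handle.

(iii) The bipartite graph recording which handles meet which teeth is a tree.

(iv) The handle $H_i$ meets $t_i\ge3$ teeth.

A tooth meeting just one handle is *free*. When every $t_i$ is odd, these sets form a clique tree [8], whose inequality is

$$\sum_i x(H_i)+\sum_j x(T_j)\le\sum_i\Big(|H_i|-\frac{t_i+1}2\Big)+\sum_j(|T_j|-1).\tag{1}$$

Fischetti [6] and, independently, Carr [2] proved that (1) defines a facet of $P(V)$ when $r\ge2$. We extend this theorem by putting two further structures on the handles.

**Sources and destinations.** Give $H_i$ a set $S_i$ of *sources* and a set $D_i$ of *destinations*. These sets may be empty, and are disjoint from each other and from all handles and teeth. The parity condition becomes $t_i+|S_i|+|D_i|=2m_i+1$ with $m_i$ an integer. Put $\delta_i=|S_i|-|D_i|$.

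**Patterns.** A *pattern* is an inequality $bx\le\nu$ on a node set $W$ with two distinguished nodes $o$ and $h$. The *trivial* pattern has $W=\{o,h\}$, $b=0$ and $\nu=0$. Any other pattern defines a regular facet of $P(W)$ and is normalized as follows: $o$ is isolated, the least coefficient inside $U=W-o$ is zero, and

$$\max\{b_{uh}+b_{hv}-b_{uv}: u,v\in W-h,\ u\ne v\}=1.$$

Every regular facet gives a pattern, for every choice of $o$. Add multiples of the degree equations, choose as $h$ any end of an arc with positive coefficient, and scale. We always set $b_{oo}=0$ and $b_{hh}=1$. Then

$$b_{uh}+b_{hv}\le b_{uv}+1\tag{2}$$

whenever $u\neq v$ or $u=v\in\{o,h\}$. In particular, $b_{uh}\le 1$ and $b_{hv}\le1$.

Give each handle $H_i$ a pattern $b^ix\le\nu_i$ on $W_i$. If the pattern is nontrivial, place its extra nodes $X_i=W_i\setminus\{o,h\}$ in a tooth meeting $H_i$, called the *special tooth* of $H_i$. The extra nodes lie in no handle. A special tooth must also contain a node that is neither extra nor in a handle, and different handles must have different special teeth. We call the whole structure a *generalized clique tree*.

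The term that replaces $x(H_i)$ is

$$B_i(x)=\sum_{u\ne v}b^i_{\tau_i(u)\,\eta_i(v)}\,x_{uv}.$$

Here $\tau_i(u)$ is $u$ on $X_i$, is $h$ on $H_i\cup S_i$, and is $o$ elsewhere. The map $\eta_i$ is the same with $D_i$ in place of $S_i$. Thus all nodes of the handle play the role of $h$.

**Weights.** A *path system* on a set is a family of disjoint directed paths covering it; single nodes count as paths. Given a pattern, take a path system on $U$ and add the following rewards to its $b$-weight: $b_{hu}$ for the first nodes $u$ of at most $p$ paths, and $b_{uh}$ for the last nodes $u$ of at most $q$ paths. Let $\nu(p,q)$ be the largest total obtainable. For a handle with parameters $t$ and $\delta$, define

$$\mu=\max\left\{\nu(1,1)-\nu-1,\ \max_{2\le d\le t-1+\delta}\frac{\nu(d,0)-\nu-\lceil d/2\rceil}{d-1},\ \max_{2\le d\le t-1-\delta}\frac{\nu(0,d)-\nu-\lceil d/2\rceil}{d-1}\right\}.\tag{3}$$

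We shall see that $0\le\mu\le1$. The trivial pattern has $\mu=1$. Write $\mu_i$ for the value at $H_i$.

Choose weights $\alpha_i>0$ and $\beta_j\ge0$ such that, whenever $T_j$ meets $H_i$, we have $\beta_j=\mu_i\alpha_i$ if $T_j$ is the special tooth of $H_i$, and $\beta_j=\alpha_i$ otherwise. By (iii), and under condition (b) below, such weights exist and are unique up to scaling. The inequality of the generalized clique tree is

$$\sum_i\alpha_iB_i(x)+\sum_j\beta_jx(T_j)\le\sum_i\alpha_i(\nu_i+|H_i|+m_i-t_i)+\sum_j\beta_j(|T_j|-1).\tag{4}$$

**THEOREM 1:** *Let a generalized clique tree in $V$ satisfy:*

*(a) $|\delta_i|\le t_i-3$ for every $i$;*

*(b) the special tooth of every handle with $\mu_i=0$ is free.*

*Suppose that $r\ge2$, or that $r=1$ and some node of $V$ is outside the handle, teeth, sources and destinations. Then (4) defines a regular facet of $P(V)$.*

**THEOREM 2:** *If all patterns are trivial and (a) fails, then (4) does not define a facet of $P(V)$.*

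With trivial patterns and no sources or destinations, (4) is (1). So Theorem 1 contains the theorem of Carr and Fischetti.

For an example of a nontrivial pattern, take $W=\{o,h,u,v\}$ and

$$x_{uh}+\tfrac12(x_{hu}+x_{uv}+x_{vh})\le1 .$$

This inequality is tight at five of the six vertices of the simplex $P(W)$. Here $\nu(1,1)=\nu(0,2)=5/2$ and $\nu(2,0)=2$. A handle with three teeth and no sources or destinations therefore has $\mu=1/2$.

The closest earlier results are the following.

- Combs were treated by Fischetti [4].
- Balas and Fischetti [1] introduced sources and destinations for a single ordinary handle, together with the condition corresponding to (a). The case of one handle with the trivial pattern is theirs.
- Queyranne and Wang [11] gave a tree composition of *symmetric* facets of $P(V)$ that includes the nonspanning clique trees.
- Chopra and Rinaldi [3] studied symmetric facets of the graphical relaxation.
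- Fischetti [5] gave operations that lift a given facet by adding a few nodes.

Theorem 1 allows any number of handles, arbitrary regular facets as patterns, and spanning trees. Its facets are not equivalent to symmetric ones as soon as there is a source, a destination or an asymmetric pattern (Section 12).

## 2 Background for the proof

### 2.1 two known results

A *potential* is a vector of the form $f_{uv}=p_u+q_v$. The vectors that are constant on all tours are exactly the potentials [7]. Suppose that $ax\le a_0$ is valid, has a tight tour, and $a$ is not a potential. Then it defines a facet if and only if every vector that is constant on the tight tours is a multiple of $a$ plus a potential. Every arc lies in a tight tour of a regular facet.

We also use the cloning theorem of Balas and Fischetti [1].

**CLONING THEOREM:** *Let $ax\le a_0$ define a regular facet of $P(V)$, let $w\in V$, and put*

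$$\gamma=\max\{a_{uw}+a_{wv}-a_{uv}:u,v\in V-w,\ u\ne v\}.$$

*Add a node $w'$ with the same coefficients as $w$, and set $a_{ww'}=a_{w'w}=\gamma$. Then $ax\le a_0+\gamma$ defines a regular facet of $P(V+w')$.*

### 2.2 classes of inequalities used in proof

A generalized clique tree is *simple* if:

- each handle meets each tooth in at most one node;
- each handle has at most one node in no tooth, its *middle node*;
- each tooth has exactly one node that is neither extra nor in a handle, its *center*.

Let $a\ge0$ be a vector on the arcs of $V$, and let $a_0$ be the largest weight of a path system on $V$. Systems of weight $a_0$ are *optimal*. Concatenating paths of an optimal system gives another optimal system, and the added arcs have weight zero.

We call $a$ *strong* if no tour on $V$ has weight above $a_0$, and $ax\le a_0$ defines a regular facet of $P(V+z)$ for a new isolated node $z$. The tight tours on $V+z$ correspond to the optimal Hamilton paths of $V$.

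A set $T$ with $|T|\ge2$ is a *flexible tooth* of $a$, with center $c\in T$ and weight $\theta>0$, if:

(T1) Every arc inside $T$ has weight at least $\theta$. Also, $a_{uc}=a_{cu}$ equals $\theta$ for $u\in T-c$ and equals zero for $u\notin T$.

(T2) For each $u\in T-c$, one of the paths of some optimal system runs inside $T$ from $u$ to $c$. The same holds from $c$ to $u$.

### 2.3 outline of proof

Part I shows that a simple generalized clique tree with one handle is strong and that its teeth of positive weight are flexible. Part II glues two strong inequalities along flexible teeth. Part III obtains Theorem 1 by induction and cloning. Part IV proves Theorem 2.

The induction on handles and the contraction of a path in the added part follow Carr [2]. The gluing is a directed relative of the compositions in [9, 10, 11].

# Part I: one handle

## 3 type of clique tree under investigation

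**PROPOSITION 3:** *Take a simple generalized clique tree with one handle satisfying (a), and let $V$ be the union of its sets. The left side of (4) is strong, and its optimal weight is the right side of (4). Every tooth with $\beta_j>0$ is flexible with weight $\beta_j$.*

Scale so that $\alpha_1=1$. Identify the special tooth with $W$, its center with $o$, and its handle node with $h$. If the pattern is trivial, let any tooth be $W$. The other teeth are $T_j=\{c_j,v_j\}$ for $1\le j\le k=t-1$, where $c_j$ is the center. Let $M$ consist of the middle node, if there is one, and put $Y=V\setminus W$.

Then $2m=k+|S|+|D|$ and $|\delta|\le k-2$. Inequality (4) reads

$$ax=B(x)+\mu x(W)+\sum_{j=1}^k x(T_j)\ \le\ a_0=\nu+\mu(|W|-1)+k+m+|M|.$$

A node of $Y$ is a *sender* if it is in the handle or in $S$. It is a *receiver* if it is in the handle or in $D$. An arc from a sender to a receiver is a *handle arc*.

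Reversing all arcs exchanges senders with receivers and transposes the pattern. It preserves our hypotheses, so each argument below has a mirror version.

## 4 needed facts about clique trees with one handle

### 4.1 the pattern

For distinct $u,v\in W$, some tight tour of the pattern uses $(v,u)$. Deleting that arc leaves a Hamilton path $P_{uv}$ of $W$ from $u$ to $v$ with

$$b(P_{uv})=\nu-b_{vu}.$$

Since $o$ is isolated and $b\ge0$, we have $\nu(0,0)=\nu$. The path $P_{ho}$ shows that $\nu(1,1)\ge\nu+1$, so $\mu\ge0$. Each reward is at most one, so raising $p$ or $q$ by one raises $\nu(p,q)$ by at most one. Hence $\mu\le1$.

We also have

$$\nu(p,q)\le\nu(p-1,q-1)+1\qquad(p\ge2,\ q\ge1).\tag{5}$$

If a maximizing system uses all its rewards, it has a rewarded last node and a rewarded first node on different paths. Join them and apply (2). Otherwise it is enough to drop at most one reward.

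### 4.2 validity

Let $F$ be a path system on $V$ that covers $W$ by $n$ subpaths. Suppose it has $p$ arcs from senders to $U$ and $q$ arcs from $U$ to receivers. By symmetry assume $d=p-q\ge0$. Note that $n\ge p$. The arcs meeting $W$ have total weight at most

$$\nu(p,q)+\mu(|W|-n).$$

Inside $Y$, let $F$ have $g$ handle arcs and $\ell\le k$ tooth arcs. Counting arcs that leave senders and arcs that enter receivers gives

$$2g+\ell+p+q\le k+2m+2|M|,\qquad g+p\le k+|S|+|M|.$$

Put $d_0=k+\delta$, which is even and at least two. Since $k+|S|=m+d_0/2$, these bounds give

$$g+\ell\le k+m+|M|-q-\rho(d),\qquad\text{where }\rho(d)=\max\{\lceil d/2\rceil,\ d-d_0/2\}.$$

So $a(F)\le a_0$ follows whenever

$$\nu(p,q)-q-\rho(d)\le\nu+\mu(n-1).\tag{6}$$

Suppose $d\ge1$. By (5), the left side of (6) is at most $\nu(d,0)-\rho(d)$. There are three cases.

- For $d=1$, this is at most $\nu$.
- For $2\le d\le d_0$, it is at most $\nu+\mu(d-1)$ by (3).
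- For $d>d_0$, it is at most $\nu(d_0,0)-d_0/2\le\nu+\mu(d_0-1)$.

Since $n\ge d$, (6) holds in each case.

Suppose $d=0$. If $p=0$, then (6) is clear. If $p\ge1$ and $n\ge2$, then (5) bounds its left side by $\nu(1,1)-1\le\nu+\mu$.

The remaining case is $p=q=n=1$. Then $W$ is covered by one path $P$, from $u$ to $v$ say. By (2),

$$b_{hu}+b(P)+b_{vh}\le b(P)+b_{vu}+1\le\nu+1.$$

Using this in place of $\nu(1,1)$ again gives $a(F)\le a_0$.

Finally, every tour on $V$ has an arc of weight zero at $c_1$. Deleting it shows that tours also have weight at most $a_0$.

### 4.3 optimal systems

We divide $V$ into $2m+1$ directed *pieces*.

- Each source is an *inward* piece, and each destination is an *outward* piece.
- For $j\ge1$, tooth $j$ can be used inward as $c_j\to v_j$, or outward as $v_j\to c_j$.
- Tooth $0$ can be used inward as $P_{oh}$ followed by $M$, or outward as $M$ followed by $P_{ho}$. Its ends are $c_0=o$ and $v_0$, where $v_0$ is the middle node if there is one and is $h$ otherwise.

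An arc from the last node of one piece to the first node of another has weight one if the first piece is inward and the second is outward. Call it a *joining arc* in that case. Otherwise its weight is zero.

A *basic system* has $m$ pairs of pieces connected by joining arcs, and one *single* piece. Suppose the single piece is a tooth $j\ge1$. We can *break* it by inserting $v_j$ into a joining arc and leaving $c_j$ alone. Basic and broken systems have $m+1$ paths and weight $a_0$.

Call the direction of the single piece the majority direction. If it is inward, then $(t+1-\delta)/2$ teeth are inward. If it is outward, then $(t+1+\delta)/2$ teeth are outward. By (a), both numbers lie between $2$ and $t-1$. Hence:

(★) Either direction can be the majority direction of a basic system. We may prescribe any two pieces to have that direction and any third to have the other, subject only to the fixed directions of sources and destinations. Any majority piece can be made the single one.

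A *full system* is a path system on $Y$ built as follows. Direct the $2m$ pieces other than tooth $0$, with $m$ in each direction. Join them in pairs, and insert $M$ into a joining arc. Its weight is $k+m+|M|$.

A full system has $(k-\delta)/2\ge1$ inward teeth and $(k+\delta)/2\ge1$ outward teeth. So any given tooth $j\ge 1$ can have either direction. It follows that every sender is the tail of a handle arc in some full system, and every other node of $Y$ is the last node of a path in some full system.

Condition (T1) is immediate for each tooth of positive weight. For $T_j$, condition (T2) follows by making it the single piece. For $W$, it follows by adding $P_{uo}$ or $P_{ou}$ to a full system.

## 5 main body of first part of proof

Let $fx=f_0$ hold for all tight tours on $V+z$. We reduce $f$ to zero by subtracting potentials and multiples of $a$, updating $f_0$ as we go.

First subtract a potential so that $f$ vanishes on the arcs at $z$. Now every optimal Hamilton path of $V$ has value $f_0$. We remain free to subtract a constant from all arcs inside $V$, since this too is a potential on $V+z$.

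### 5.1 beginning phase

Let $F$ be basic or broken. A *link* of $F$ is an arc from the last node of one of its paths to the first node of another.

Arrange the paths of $F$ in any cyclic order. Omitting any one of the $m+1$ links used gives an optimal Hamilton path. Hence all links of $F$ have the same value $\kappa(F)$, and

$$f(F)+m\kappa(F)=f_0 .$$

We claim that $\kappa(F)$ does not depend on $F$. We use three moves: reversing a single tooth, exchanging the single piece with a joined piece of the same direction, and breaking.

*Suppose $m\ge2$.* Each move preserves at least one link, and so preserves $\kappa$. Exchanges connect all basic systems having the same directions. They also let us make any majority tooth single and then reverse it. The possible sets of inward teeth are all the sets of two consecutive sizes, so these reversals connect them. The claim follows.

*Suppose $m=1$.* Then there are three teeth and no other pieces. Let tooth $i$ be joined to tooth $j$, let $l$ be the third tooth, and let $\varepsilon$ be the cyclic order $(i,j,l)$.

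The system has the link $(c_j,c_l)$ if tooth $l$ is inward, the link $(c_l,c_i)$ if it is outward, and both if it is broken. Breaking teeth $1$ and $2$ shows that the three arcs between centers that follow $\varepsilon$ have a common value $\kappa_\varepsilon$. Thus $\kappa(F)=\kappa_\varepsilon$.

Reversing tooth $l$ now shows that it has the same value $\phi_l$ in both directions. Therefore each joining arc that follows $\varepsilon$ has value

$$\lambda_\varepsilon=f_0-\phi_0-\phi_1-\phi_2-\kappa_\varepsilon .$$

Breaking tooth $1$ gives $\lambda_\varepsilon+\phi_1=2\lambda_{-\varepsilon}$ for both cyclic orders. Hence $\lambda_\varepsilon=\lambda_{-\varepsilon}$, and so $\kappa_\varepsilon=\kappa_{-\varepsilon}$. This proves the claim.

Subtract the common value of the links from all arcs inside $V$. By (★), every arc of weight zero between ends of different pieces is a link of some basic system. So all these arcs now have value zero, and $f(F)=f_0$ for all basic and broken systems.

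Reversal shows that each tooth has the same value in both directions. Exchange and (★) show that two joining arcs have the same value if they share a head or a tail and involve three different pieces. There are at least three teeth, so all joining arcs have one value $\lambda$. Breaking shows that each tooth $j\ge1$ also has value $\lambda$.

Subtract $\lambda a$. Now $f$ vanishes inside $Y$ and on $(o,c_1)$ and $(c_1,o)$.

### 5.2 middle phase

Let $P$ be a Hamilton path of $W$ from $u$ to $v$. The following equations hold, as do their mirror versions.

(E1) If $b(P)=\nu$ and $x\in Y$ is not a sender, then $f_{xu}+f(P)=f_0$.

To see this, concatenate a full system so that it ends at $x$, and continue with $P$.

(E2) If $x$ is a sender, then $f_{xh}+f(P_{ho})=f_0$.

Here we delete a handle arc leaving $x$ from a full system, concatenate so as to end at $x$, and continue with $P_{ho}$.

(E3) If $b_{hu}+b(P)+b_{vh}=\nu+1$ and $(x,y)$ is a handle arc of a full system, then $f_{xu}+f(P)+f_{vy}=f_0$.

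Here we insert $P$ into $(x,y)$ and concatenate. In all three cases the resulting Hamilton path is optimal.

Applying (E1) and its mirror at $c_1$ gives $f(P_{oh})=f_0$ and $f(P_{uo})=f_0$ for every $u\in U$. By (E1) again, $f_{xu}=0$ for all $u\in W$ and all nonsenders $x\in Y$. Likewise $f_{vy}=0$ for all $v\in W$ and all nonreceivers $y\in Y$. Consequently $f(P)=f_0$ whenever $b(P)=\nu$.

It follows that there are numbers $\lambda'$ and $\kappa'$ with

$$f=\lambda'b+\kappa'\ \text{ on the arcs inside }W,\qquad f_0=\lambda'\nu+\kappa'(|W|-1).\tag{7}$$

For the trivial pattern, take $\lambda'=0$ and $\kappa'=f_0$. For a nontrivial pattern, clone $o$; the normalization gives $\gamma=0$. The tight tours of the resulting facet are exactly the paths with $b(P)=\nu$, closed through the new node. Extend $f$ by zero at that node. Then $f$ is a multiple of $b$ plus a potential that vanishes on the arcs at that node. Such a potential is constant inside $W$, which proves (7).

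By (E2) and its mirror, $f_{xh}=f_{hy}=0$ for all senders $x$ and receivers $y$. For $u\ne h$, apply (E3) to $P_{uh}$. With (7), this gives

$$f_{xu}=\lambda'b_{hu}\quad\text{for every sender }x.$$

Similarly, $f_{vy}=\lambda'b_{vh}$ for $v\neq h$ and every receiver $y$.

If the pattern is nontrivial, choose distinct $u,v\ne h$ with $b_{vh}+b_{hu}-b_{vu}=1$. Then (E3) applies to $P_{uv}$ and gives

$$\lambda'(\nu+1)+\kappa'(|W|-1)=f_0 .$$

By (7), $\lambda'=0$. Our equation has thus been reduced to

$$\kappa'x(W)=\kappa'(|W|-1).$$

### 5.3 ending phase

It remains to find an optimal Hamilton path in which $W$ is not consecutive. This will force $\kappa'=0$.

If $\mu=0$, concatenate the node $o$, a full system, and $P_{ho}-o$, in that order. Now let $\mu>0$, and consider a term attaining the maximum in (3).

Suppose $\nu(1,1)=\nu+1+\mu$. A maximizing system uses both rewards. They are on the same path, because otherwise joining the two paths and using (2) would bound the total by $\nu+1$. Insert this path into a handle arc of a full system. Concatenate the other paths of $U$ with $o$ to form a second path in $W$. The weight is at least

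$$\nu(1,1)+\mu(|W|-2)+k+m+|M|-1=a_0 .$$

Any concatenation of this system has the required property.

Suppose instead that $\nu(d,0)=\nu+\lceil d/2\rceil+\mu(d-1)$ with $2\le d\le d_0$. A maximizing system has at most $d$ rewarded paths. It has at least two, since $\nu(d,0)>\nu+1$.

Direct $m+\lfloor d/2\rfloor$ of the $2m$ pieces in $Y$ inward and the rest outward. This is possible because

$$|S|\le m+\lfloor d/2\rfloor\le m+d_0/2=k+|S|.$$

Join $m-\lceil d/2\rceil$ pairs, leaving $d$ inward pieces unjoined. Follow distinct unjoined inward pieces by the rewarded paths. Append the other paths of $U$, and $o$, to one rewarded path. Insert $M$ immediately after an inward piece. The weight is at least

$$\nu(d,0)+\mu(|W|-d)+k+m+|M|-\lceil d/2\rceil=a_0,$$

and at least two arcs enter $W$. Again any concatenation will do. The last term of (3) is the mirror case.

### 5.4 evaluation of results

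Every vector constant on the tight tours of $V+z$ is therefore a multiple of $a$ plus a potential. For $j\in\{1,2\}$ and distinct $x,y\in\{o,c_{3-j},z\}$, we have

$$a_{c_jv_j}-a_{c_jy}-a_{xv_j}+a_{xy}=1 .$$

This alternating sum vanishes for potentials, and its four nodes can be chosen to avoid any given node. So $a$ is not a potential, and it is not equivalent to a vector supported on two opposite arcs. We have a regular facet, and Proposition 3 is proved. ∎

# Part II: gluing

## 6 type of inequality under investigation

Let $a^1$ and $a^2$ be strong on $V^1$ and $V^2$, where $V^1\cap V^2=\{c\}$. Let $T$ be a flexible tooth of $a^1$, and let $\{c,v\}$ be a flexible tooth of $a^2$. Suppose both have center $c$ and weight $\theta$.

Define $a$ on $V=V^1\cup V^2$ as follows. It agrees with $a^1$ inside $V^1$ and with $a^2$ inside $V^2$. It equals $\theta$ on the arcs between $v$ and $T$, and is zero elsewhere. Put $a_0=a_0^1+a_0^2$.

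**PROPOSITION 4:** *The inequality $ax\le a_0$ defines a regular facet of $P(V)$, and $a$ is strong with optimal weight $a_0$. The set $T+v$ is a flexible tooth of $a$, with center $c$ and weight $\theta$. Every flexible tooth of $a^1$ or $a^2$ disjoint from $T+v$ remains flexible.*

## 7 needed facts about the glued inequality

Scale so that $\theta=1$, and put $N=V^2\setminus\{c,v\}$. This set is nonempty, because a regular facet needs at least four nodes.

Let $F$ be a tour or path system on $V$. Its restrictions $F^1$ to $V^1$ and $F^2$ to $V^2-c$ are path systems. We have

$$a(F)=a^1(F^1)+a^2(F^2)+e,$$

where $e\le2$ counts the arcs of $F$ between $v$ and $T$.

If $e\ge1$, we can attach $c$ to $v$ in $F^2$, so $a^2(F^2)\le a_0^2-1$. If $e=2$, then $F$ contains $u\to v\to u'$ with $u,u'\in T$. Adding $(u,u')$ to $F^1$ leaves a path system, since $N\neq\emptyset$, so $a^1(F^1)\le a_0^1-1$. In all cases $a(F)\le a_0$.

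By (T2), there is a Hamilton path $Q$ of $N$ with weight $a_0^2-1$. Let it run from $q$ to $q'$. It forms an optimal system of $a^2$ together with either $c\to v$ or $v\to c$. Hence the arcs $(x,q)$ and $(q',x)$ have weight zero for all $x\in V^1+v$.

## 8 main body of second part of proof

Let $fx=f_0$ hold for all tight tours on $V$.

### 8.1 beginning phase

Contract $Q$ to a node $z$. Then $a$ becomes the vector $\hat a$ obtained from $a^1$ on $V^1+z$ by cloning $c$ to $v$. Indeed, (T1) gives $\gamma=1$. So $\hat ax\le a_0^1+1$ defines a regular facet, and its tight tours expand to tight tours on $V$.

The contraction of $f$ is therefore a multiple of $\hat a$ plus a potential. Subtracting the corresponding multiple of $a$ and a potential on $V$, we may assume that

$$f=0\ \text{ inside }V^1+v,\qquad f_{xq}=f_{q'x}=0\quad(x\in V^1+v).$$

We can still alter the head potentials on $N-q$ and the tail potentials on $N-q'$. Use them to arrange that $f_{vy}=f_{yv}=0$ for all $y\in N$.

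### 8.2 middle phase

Take an optimal system of $a^1$ containing a path $R$ as in (T2), from $u$ to $u'$. This path does not cover $V^1$, because closing it would give a tour of weight above $a_0^1$. Concatenate the other paths into a path $R^*$.

In any tight tour of $a^2$ on $V^2+z$, replace $c$ by $R$ and $z$ by $R^*$. The result is a tight tour on $V$. Thus the vector $f'$ obtained from $f$ by contracting $R$ and $R^*$ equals $\lambda a^2$ plus a potential.

Consider the alternating sum

$$f'_{cv}-f'_{cq}-f'_{zv}+f'_{zq}.$$

It is zero, while the same sum for $a^2$ is one. Hence $\lambda=0$. So $f'$ is a potential that vanishes on all arcs at $v$ and on $(c,z)$. This forces $f'=0$.

It follows that $f_0=0$, that $f$ vanishes inside $N$, and that $f_{yu}=f_{u'y}=0$ for $y\in N$. By (T2), each of $u$ and $u'$ can be any node of $T$. So $f$ vanishes on all arcs between $T$ and $N$.

### 8.3 ending phase

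Let $x\in V^1\setminus T$ and $y\in N$. The arc $(x,c)$ has weight zero and lies in a tight tour on $V^1+z$. Skip $z$ and delete $(x,c)$. This gives an optimal Hamilton path of $V^1$ from $c$ to $x$. Similarly there is an optimal Hamilton path of $V^2$ from $y$ to $c$.

These paths form a tight tour together with $(x,y)$. All its other arcs have value zero, so $f_{xy}=0$. The mirror argument gives $f_{yx}=0$. Hence $f=0$.

### 8.4 evaluation of results

If $a$ were a potential, or equivalent to a vector supported on two opposite arcs, the same would hold for its contraction $\hat a$. Thus $ax\le a_0$ defines a regular facet of $P(V)$.

Now add an isolated node to $V^2$. The vector $a^2$ remains strong by the cloning theorem; here $\gamma=0$ because the arcs from $c$ to $N$ have weight zero. Applying what we have just proved to this enlarged vector shows that $a$ is strong.

Condition (T1) is clear for all the teeth in the proposition. For (T2), an optimal system of $a^1$ extends to one of $a$ by replacing $c$ with $c\to v$ or $v\to c$ and adding $Q$. An optimal system of $a^2$ extends by replacing $c$ with $R$ and adding $R^*$.

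These extensions supply all the required paths except those between $v$ and $c$. For those, attach $v$ to the end of $R$ other than $c$, and add $R^*$ and $Q$. This proves Proposition 4. ∎

# Part III: induction and cloning

## 9 simple generalized clique trees

Consider simple generalized clique trees satisfying (a) and (b), each on the union $V$ of its sets. We prove by induction on $r$ that:

- the left side of (4) is strong, with optimal weight equal to the right side;
- its teeth of positive weight are flexible with weights $\beta_j$;
- it defines a regular facet of $P(V)$ if $r\ge2$.

Proposition 3 is the case $r=1$. For $r\ge2$, choose a tooth $T_j$ meeting at least two handles, and let $c$ be its center. One of these handles, $H_i$, does not have $T_j$ as its special tooth. Thus $\beta_j=\alpha_i>0$. Let $v$ be the node of $H_i\cap T_j$.

Delete the edge between $H_i$ and $T_j$ from the tree in (iii). In the component containing $T_j$, replace that tooth by $T_j-v$. To the other component, add the free tooth $\{c,v\}$.

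With the inherited weights, we obtain two smaller simple generalized clique trees satisfying (a) and (b). They have only the node $c$ in common. Gluing them as in Section 6 gives exactly (4), including its right side. Proposition 4 completes the induction.

## 10 cloning

Take any generalized clique tree as in Theorem 1. Keep one node from each nonempty set of the following four kinds:

1. an intersection $H_i\cap T_j$;
2. the nodes of $T_j$ that are neither extra nor in a handle;
3. the nodes of $H_i$ in no tooth;
4. the nodes outside the whole structure.

Keep all sources, destinations and extra nodes as well. By Section 9, the reduced inequality defines a regular facet.

We restore the other nodes one at a time. Let $w$ be the retained node of one of these sets. Let $\omega$ be the total weight of the handle and tooth containing $w$, where an absent handle or tooth contributes zero.

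By (2), $B_i$ contributes at most one to $a_{uw}+a_{wv}-a_{uv}$ if $w\in H_i$. It contributes at most zero otherwise. The same is true of $x(T_j)$. Hence $\gamma\le\omega$.

Equality is attained in the four cases by the following choices.

1. Let $u$ be the center of $T_j$, and let $v$ be a node of $H_i$ in another tooth.
2. Let $u$ be a handle node of $T_j$, and let $v$ be the center of another tooth.
3. Let $u$ be a node of $H_i$ in some tooth, and let $v$ be the center of another tooth.
4. Let $u$ and $v$ be the centers of two different teeth.

In (4), a new twin of $w$ is joined to $w$ with coefficient $\omega$ and raises the right side by $\omega$. So each restoration is an application of the cloning theorem. Theorem 1 follows. ∎

# Part IV: the condition on sources and destinations

## 11 proof of Theorem 2

All weights may be taken to be one. By parity and symmetry, assume that $\delta_i\ge t_i-1$ for some $i$. Number two teeth meeting $H_i$ as $T_1$ and $T_2$. For $j=1,2$, choose $v_j\in H_i\cap T_j$ and a node $c_j\in T_j$ in no handle.

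We show that no tight tour uses $(v_1,c_2)$. The same argument applies to $(v_2,c_1)$. The faces where these two variables vanish are distinct proper faces, and a facet cannot lie in both.

First let the tree be simple, and let $x$ be a tour. For each handle $H_l$, let $\ell_l\le t_l$ count its nodes that are incident with a tooth arc of the tour.

The tour arcs inside a tooth form paths. Their number is at most the number of handle nodes they touch. If there are any such arcs, equality holds only when they form a single path containing the center. Hence

$$\sum_jx(T_j)\le\sum_l\ell_l .$$

Give each node of $H_l\cup S_l$ an outgoing slot, and each node of $H_l\cup D_l$ an incoming slot. An arc counted by $B_l$ fills two slots, and the tooth arcs fill at least $\ell_l$ others. So

$$2B_l(x)+\ell_l\le2|H_l|+|S_l|+|D_l|.$$

By integrality, $B_l(x)+\ell_l\le|H_l|+m_l$. The right side of (4) equals $\sum_l(|H_l|+m_l)$. Thus (4) is valid, and a tight tour attains equality for every handle and every tooth.

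Suppose a tight tour uses $(v_1,c_2)$. This arc fills one more slot of $H_i$. Equality then forces $\ell_i=t_i$, with exactly one tooth arc at each of these $t_i$ nodes. It also forces all remaining slots to be filled by arcs counted by $B_i$.

The tooth arc at $v_1$ enters $v_1$. The path inside $T_2$ starts at $c_2$, so it ends at $v_2$. Counting outgoing and incoming slots separately gives

$$|H_i|+|S_i|-(t_i-1)\le B_i(x)\le|H_i|+|D_i|-2 .$$

Hence $\delta_i\le t_i-3$, a contradiction.

If the tree is not simple, reduce it as in Section 10, retaining $v_1$ and $c_2$. Skipping a twin in a tour lowers the weight by at most $\omega$, and lowers the right side by exactly $\omega$. A tight tour through $(v_1,c_2)$ would therefore give such a tour for the simple tree. ∎

# Part V: conclusion

## 12 consequences and limits

Theorem 1 places any collection of regular facets inside one explicitly given facet, using few additional nodes.

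**COROLLARY 5:** *Let $r\ge2$ regular facets be given on disjoint node sets $W_1,\dots,W_r$. There is a regular facet of the form (4) on $\sum_i|W_i|+3r+1$ nodes whose coefficients inside each $W_i$ define the $i$-th given facet.*

PROOF: Take a chain of $r$ handles with three teeth each and no sources or destinations. Let $W_i$ be a free special tooth of the $i$-th handle. The remaining teeth contain $r+1$ centers and $2r$ handle nodes. Conditions (a) and (b) hold, and all $\alpha_i$ can be one. The coefficients inside $W_i$ are $b^i+\mu_i$, which differ from $b^i$ by a potential. ∎

Since the facets of Theorem 1 are regular, they can themselves be used as patterns.

To see when they are asymmetric, compare the weights of the two directions of a triangle. Adding a potential does not change the difference. It is nonzero for a triangle formed by a source or destination, a node of its handle in one tooth, and the center of another tooth. It is also nonzero for the triangle $o,u,v$ of a pattern with $b_{uv}\neq b_{vu}$. In these cases (4) is not equivalent to any symmetric inequality.

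We have not treated handles meeting fewer than three teeth, or a single handle with no isolated node. We also leave open the exact replacement for condition (a) when the patterns are nontrivial.

## References

[1] E. Balas and M. Fischetti, "A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets", *Mathematical Programming* 58 (1993) 325–352.

[2] B. Carr, "Using the dimension reduction technique to prove that clique trees define facets for the asymmetric traveling salesman polytope", Management Sciences Research Report 608, Carnegie Mellon University, 1994.

[3] S. Chopra and G. Rinaldi, "The graphical asymmetric traveling salesman polyhedron: symmetric inequalities", *SIAM Journal on Discrete Mathematics* 9 (1996) 602–624.

[4] M. Fischetti, "Facets of the asymmetric traveling salesman polytope", *Mathematics of Operations Research* 16 (1991) 42–56.

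[5] M. Fischetti, "Three facet-lifting theorems for the asymmetric traveling salesman polytope", *Proceedings of IPCO 2*, 1992.

[6] M. Fischetti, "Clique tree inequalities define facets of the asymmetric traveling salesman polytope", *Discrete Applied Mathematics* 56 (1995) 9–18.

[7] M. Grötschel and M. W. Padberg, "Polyhedral theory", in *The Traveling Salesman Problem*, E. L. Lawler et al., eds., Wiley, 1985, 251–305.

[8] M. Grötschel and W. R. Pulleyblank, "Clique tree inequalities and the symmetric travelling salesman problem", *Mathematics of Operations Research* 11 (1986) 537–569.

[9] J. F. Maurras and V. H. Nguyen, "A procedure of facet composition for the symmetric traveling salesman polytope", *Lecture Notes in Computer Science* 2570, Springer, 2003.

[10] D. Naddef and G. Rinaldi, "The symmetric traveling salesman polytope and its graphical relaxation: composition of valid inequalities", *Mathematical Programming* 51 (1991) 359–400.

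[11] M. Queyranne and Y. Wang, "Symmetric inequalities and their composition for asymmetric travelling salesman polytopes", *Mathematics of Operations Research* 20 (1995) 838–863.
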